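\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The number of real antithetic points needed\\ for variance stable Gaussian smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein estimators of derivatives of order $p\ge3$ have a variance that diverges as the step size $\sigma$ tends to zero, and the known antithetic remedy evaluates the function at complex points.
We determine how many real antithetic points are needed instead.
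For a homogeneous operator $P(\partial)$, a fixed number suffices if and only if the symbol $P$ is a product of distinct irreducible factors that all change sign.
Otherwise the least number is of order $(\log(1/\sigma))^{\nu}$ for a rational $\nu\in[1,p-1]$.
The exponent is $\max_i\alpha_i-1$ for the partial derivative $\partial^\alpha$.
It is $p-1$ for elliptic operators, for which we also find the asymptotic constant.
If the number of points may be random, every operator can be stabilized at a finite expected cost independent of $\sigma$, and we find the optimal tail exponent of that cost.
The estimators are unbiased for the derivative of the smoothed function and require no analyticity.
\end{abstract}

\section{Introduction}\label{sec_intro}

Gaussian smoothing turns differentiation into integration.
By Stein's identity~\cite{Stein}, each derivative of a smoothed function is an expectation of function values against a Hermite polynomial.
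He et al.~\cite{He} used this to train physics-informed neural networks~\cite{Raissi} without nested automatic differentiation.
Their model is the smoothed network itself, so the Monte Carlo estimates of its derivatives are unbiased at every step size $\sigma$.

The difficulty is the variance at small $\sigma$.
For orders one and two it is controlled by subtracting the central value and averaging over an antithetic pair $\pm\xi$~\cite{HM,BG,He}.
For an arbitrary order $p$, Fang, Wang, Zeng, and Zhou~\cite{FWZZ} replace the pair by $n\ge p$ complex rotations of $\xi$.
Their Rotationally Symmetric Stein Estimator (RSSE) has bounded variance, but it needs an analytic extension of the function, and its mean is in general no longer the derivative of the real Gaussian smoothing.
The pair, however, is only one of many ways to couple real Gaussian vectors.
This leads to the question studied here: \emph{must antithetic sampling leave the real space, and if it stays there, how many points does it need?}

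The question asks for couplings with exact Gaussian marginals that cancel a vector of unbounded polynomials.
Several lines of work address parts of such a requirement.
Equal-weight rules without prescribed marginals were constructed by Seymour and Zaslavsky~\cite{SZ}, and with size bounds by Kane~\cite{Kane}.
Unbiased random rules that are exact for low-degree polynomials were studied by Haber~\cite{Haber} and, for the Gaussian law with random weights, by Genz and Monahan~\cite{GM}.
Couplings with constant sum are the subject of complete mixability~\cite{WW,PWW,Wang}, whose main results concern scalar laws.
Recently, Ercan~\cite[Theorem~1.6]{Ercan} obtained $N$-point couplings with variance $\mathcal O(N^{-2})$ on bounded features, and Chattopadhyay, Liu, and Panigrahi~\cite{CLP} showed that antithetic correlation is necessary for bounded variance in a problem from cross-validation.
In our problem, a polynomial rate in $N$ only yields a number of points that grows like a power of $1/\sigma$.
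For $p\ge3$ we know of no better general upper bound, and of no lower bound valid for all couplings.

We answer the question for every homogeneous operator $P(\partial)$ of order $p\ge3$ with real constant coefficients.
\begin{itemize}
\item \textbf{Algebraic criterion.} A fixed number of real points suffices exactly when $P$ is a product of distinct irreducible factors that change sign.
This holds for $\partial_1^3+\partial_2^3+\partial_3^3$.
It fails for $\partial_1^3+\partial_2^3$ and for the polyharmonic operators treated in~\cite{FWZZ}.
\item \textbf{Optimal number of points.} In all other cases the least number grows like a power of $\log(1/\sigma)$, with matching upper and lower bounds.
We compute the power for all partial derivatives and all elliptic operators, and the leading constant for the latter.
\item \textbf{Stabilization at finite expected cost.} With a random number of real points, all singular terms can be cancelled exactly, for every $P$.
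The same power determines the best possible tail of this number.
\end{itemize}

Section~\ref{sec_prelim} collects notation and the published results that we use.
Section~\ref{sec_method} defines the estimators and two invariants of the symbol.
Section~\ref{sec_thm} states and proves the main theorem.
Section~\ref{sec_ex} works out examples, and Section~\ref{sec_concl} gives concluding remarks.

\section{Preliminaries}\label{sec_prelim}

This section fixes the notation, recalls Stein's identity, and states four auxiliary results.

\subsection{Notation}

Fix $d\ge1$, $p\ge3$, and a nonzero real homogeneous polynomial $P(z)=\sum_{|\alpha|=p}c_\alpha z^\alpha$ on $\R^d$.
Put $D:=2p-1$ and $L:=\log(1/\sigma)$.
We write $\gamma$ for the standard Gaussian measure on $\R^d$, $\varphi$ for its density, $\xi$ for a vector with law $\gamma$, and $B_R$ for the closed ball of radius $R$ about the origin.
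For a polynomial $q$, let $\|q\|$ be the Euclidean norm of its coefficient vector.
Let $\mathcal Q$ be the space of real polynomials $q$ with $\deg q\le p-1$ and $q(0)=0$.
The positive constants $c,C$ may change from line to line.
They depend on $d$, $P$, and parameters declared fixed, but never on $\sigma$.

\subsection{Gaussian smoothing and Hermite polynomials}

Let $H_\alpha:=(-1)^{|\alpha|}\varphi^{-1}\partial^\alpha\varphi$ and $H:=\sum_{|\alpha|=p}c_\alpha H_\alpha$.
Then
\begin{equation}\label{eq_H}
\deg(H-P)\le p-2,\qquad H(-z)=(-1)^pH(z),\qquad \E[H(\xi)q(\xi)]=0\quad\text{if }\deg q<p.
\end{equation}
For a measurable $u$ of polynomial growth, the smoothing $u_\sigma(x):=\E[u(x+\sigma\xi)]$ satisfies
\begin{equation}\label{eq_stein}
P(\partial)u_\sigma(x)=\sigma^{-p}\,\E\bigl[H(\xi)\bigl(u(x+\sigma\xi)-u(x)\bigr)\bigr].
\end{equation}

\subsection{Auxiliary results}

\begin{itemize}
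\item[(A1)] If an irreducible real polynomial $f$ takes both signs on $\R^d$, then $f$ divides every real polynomial that vanishes on the real zeros of $f$~\cite[Theorem~4.5.1]{BCR}.
\item[(A2)] A positive semialgebraic function on a half-line is asymptotic to $cR^s$ as $R\to\infty$, for some $c>0$ and $s\in\mathbb Q$~\cite[Appendix~A.2]{Hor}.
\item[(A3)] If $Q\ne0$ is a real polynomial of degree at most $D$ with $Q(0)=0$, and $f\in C^1(B_1)$, then~\cite[Proposition~2.1]{SW}
\[
\Bigl|\int_{B_1}e^{\mathrm iQ}f\,dy\Bigr|\le C_{d,D}\,\|Q\|^{-1/D}\sup_{B_1}\bigl(|f|+|\nabla f|\bigr).
\]
\item[(A4)] A Borel subset of a product of two Polish spaces whose sections are nonempty and compact contains the graph of a Borel map~\cite[Theorem~18.18]{Kechris}.
\end{itemize}
Below we often choose a measure for each value of a parameter.
The properties required of it are weakly closed conditions that bound its mass and support, and they depend on the parameter in a Borel way.
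By (A4), we always take such choices to be Borel.

\section{Method}\label{sec_method}

We define the general real antithetic estimator, isolate its singular terms, and introduce the quantities that measure how hard they are to cancel.

\subsection{Basic expansion}

An \emph{antithetic group} is a random tuple $\Xi=(\xi_1,\dots,\xi_N)$ of points of $\R^d$ that is exchangeable given its size $N\ge1$ and satisfies $\xi_1\sim\gamma$.
The size may be deterministic or random.
In both cases
\begin{equation}\label{eq_marg}
\E\Bigl[\frac1N\sum_{j=1}^Nf(\xi_j)\Bigr]=\int f\,d\gamma,\qquad f\in L^1(\gamma).
\end{equation}
The associated estimator is
\begin{equation}\label{eq_est}
\mathcal E_\sigma[u]:=\frac1N\sum_{j=1}^N\sigma^{-p}H(\xi_j)\bigl(u(x+\sigma\xi_j)-u(x)\bigr).
\end{equation}
By \eqref{eq_stein} and \eqref{eq_marg}, its mean is $P(\partial)u_\sigma(x)$.
Every coupling of $N$ standard Gaussian vectors is covered, since a uniform random permutation makes it exchangeable without changing \eqref{eq_est}.

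Define the polynomial map $F:\R^d\to\R^m$ and its group average by
\[
F_\beta(z):=H(z)z^\beta\quad(1\le|\beta|\le p-1),\qquad S:=\frac1N\sum_{j=1}^NF(\xi_j).
\]
The components of $F$ are linearly independent and have degree at most $D$.
Moreover, $F(0)=0$, $\int F\,d\gamma=0$, and $F_\beta(-z)=(-1)^{p+|\beta|}F_\beta(z)$.
If
\begin{equation}\label{eq_taylor}
u(x+z)-u(x)=\sum_{1\le|\beta|\le p-1}a_\beta z^\beta+\mathcal R(z),
\end{equation}
then
\begin{equation}\label{eq_exp}
\mathcal E_\sigma[u]=\sum_{1\le|\beta|\le p-1}a_\beta\,\sigma^{|\beta|-p}S_\beta+\frac1N\sum_{j=1}^N\sigma^{-p}H(\xi_j)\mathcal R(\sigma\xi_j).
\end{equation}
Variance stability therefore requires $S$ to be small.
For example, $N/2$ independent reflection pairs give $\E S_\beta^2=c/N$ when $|\beta|=p-2$, so they need $N\ge c\sigma^{-4}$.

\subsection{Two invariants of the symbol}

A large positive value of $Hq$ at one point of a group has to be offset by negative values at the others.
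The number of points this takes within $B_R$ is measured by
\begin{equation}\label{eq_Psi}
\Psi(R):=\max_{q\in\mathcal Q,\ \|q\|=1}\ \frac{\max_{B_R}Hq}{\max_{B_R}(-Hq)}.
\end{equation}
By \eqref{eq_H}, $Hq$ takes both signs for each nonzero $q\in\mathcal Q$.
By compactness, the denominators in \eqref{eq_Psi} are at least some $c>0$ for all large $R$.
For such $R$, the function $\Psi$ is finite, at least $1$, and semialgebraic by the Tarski--Seidenberg theorem.
Hence (A2) defines a rational number $\nu=\nu_P\ge0$ by
\begin{equation}\label{eq_nu}
\Psi(R)\sim cR^{2\nu},\qquad R\to\infty.
\end{equation}

The second invariant involves the products $Hq$ that are bounded below on all of $\R^d$.
Let $q^\circ$ be the homogeneous part of degree $p-2$ of $q$, and put
\begin{equation}\label{eq_kappa}
\mathcal T:=\{q\in\mathcal Q:\ \deg q\le p-2,\ Hq\ge-1\text{ on }\R^d\},\qquad
\kappa=\kappa_P:=\max_{q\in\mathcal T,\ |\theta|=1}P(\theta)q^\circ(\theta).
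\end{equation}
The set $\mathcal T$ contains $0$.
It is compact, because \eqref{eq_H} gives $\E|Hq(\xi)|\le2$ on it.
Thus $0\le\kappa<\infty$.

\begin{remark}[Connection to designs and mixability]
The ratio \eqref{eq_Psi} is Kane's parameter $K$~\cite{Kane} for the space $H\mathcal Q$ on $B_R$, and the rounding step in Lemma~\ref{lem_cluster} follows his argument.
Our lower bounds are quantitative forms of the mean condition for complete mixability~\cite{WW}.
Lemma~\ref{lem_cond} is a uniform conditional limit theorem of a classical kind; see~\cite{DF}.
\end{remark}

\section{Theoretical properties}\label{sec_thm}

We measure the variance over the following class of functions, at a fixed point $x$.

\begin{assumption}\label{assu}
The function $u:\R^d\to\R$ is measurable and satisfies \eqref{eq_taylor} with $|a_\beta|\le1$ and $|\mathcal R(z)|\le|z|^p$ for all $z\in\R^d$.
\end{assumption}

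Up to a constant factor, this covers every $C^p$ function with bounded derivatives of order $p$.
It also covers every bounded measurable function that is $C^p$ near $x$, and so the class considered in~\cite{FWZZ}.
Put $V_0:=\E[H(\xi)^2|\xi|^{2p}]$ and fix any $V>V_0$.
Let $N_*(\sigma)$ be the least deterministic size of an antithetic group, which may depend on $\sigma$, such that $\Var[\mathcal E_\sigma[u]]\le V$ for all $u$ satisfying Assumption~\ref{assu}.

We call $P$ \emph{real reduced} if it is a product of pairwise nonproportional irreducible real polynomials, each of which takes both signs.
We call it \emph{elliptic} if $P(z)\ne0$ for all real $z\ne0$.

\begin{theorem}\label{thm_main}
Let $\nu$ and $\kappa$ be given by \eqref{eq_nu} and \eqref{eq_kappa}, and let $u$ range over the functions satisfying Assumption~\ref{assu}.
\begin{itemize}
\item[(a)] If $P$ is real reduced, then $\nu=0$. Otherwise $1\le\nu\le p-1$.
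For $P(z)=z^\alpha$, we have $\nu=\max_i\alpha_i-1$.
\item[(b)] For all sufficiently small $\sigma$,
\[
c\,\bigl(\log(1/\sigma)\bigr)^{\nu}\le N_*(\sigma)\le C\,\bigl(\log(1/\sigma)\bigr)^{\nu}.
\]
If $\nu=0$, one group of deterministic size gives $\Var[\mathcal E_\sigma[u]]\le V_0$ for all $\sigma>0$ and all $u$.
\item[(c)] For every choice of $V>V_0$,
\[
\lim_{\sigma\to0}\frac{N_*(\sigma)}{\bigl(8\log(1/\sigma)\bigr)^{p-1}}=\kappa.
\]
If $P$ is elliptic, then $\kappa>0$ and $\nu=p-1$.
\item[(d)] If $\nu>0$, one group of random size gives $\Var[\mathcal E_\sigma[u]]\le V_0$ for all $\sigma>0$ and all $u$, and satisfies
\[
\Prob(N>n)\le C\exp(-cn^{1/\nu}),\qquad n\ge1.
\]
Conversely, if a group does not depend on $\sigma$ and its variance stays bounded as $\sigma\to0$ for each $u$, then $\Prob(N>n)\ge\exp(-Cn^{1/\nu})$ for all $n\ge1$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof.}
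Taking $u(x+z)=z^\beta$ in \eqref{eq_exp} and using $\E S_\beta=0$, we see that a variance bound $V$ over the class forces
\begin{equation}\label{eq_nec}
\E S_\beta^2\le V\sigma^{2(p-|\beta|)},\qquad 1\le|\beta|\le p-1.
\end{equation}
Conversely, \eqref{eq_exp}, \eqref{eq_marg}, and the inequalities of Minkowski and Jensen give
\begin{equation}\label{eq_suf}
\Var[\mathcal E_\sigma[u]]^{1/2}\le V_0^{1/2}+\sum_\beta\sigma^{|\beta|-p}\,(\E S_\beta^2)^{1/2}.
\end{equation}
We proceed in six steps.
The first proves (a), the second proves all lower bounds, and the remaining four construct the groups.

\subsubsection*{(i) The exponent}

Let $q\in\mathcal Q$ and $\|q\|=1$.
The polynomial $Hq(z)+Hq(-z)$ is even, so its degree is at most $2p-2$.
Hence $\max_{B_R}Hq\le CR^{2p-2}+\max_{B_R}(-Hq)$ for large $R$, which gives $\nu\le p-1$.

Suppose that $P$ is not real reduced.
Then it has a repeated factor or an irreducible factor of one sign.
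In either case $P=W\widetilde P$, where $W\ge0$ is homogeneous of degree $2k\ge2$.
The polynomial $q:=|z|^{2k-2}\widetilde P$ is homogeneous of degree $p-2\ge1$, and $Pq\ge0$.
By \eqref{eq_H}, for large $R$,
\begin{equation}\label{eq_obs}
Hq\ge-CR^{2p-4}\ \text{ on }B_R,\qquad Hq\ge cR^{2p-2}\ \text{ on a ball of radius $cR$ inside }B_{R/2}.
\end{equation}
Thus $\nu\ge1$.

Now let $P=z^\alpha$, with $a:=\alpha_1=\max_i\alpha_i$.
The bound $\nu\ge a-1$ is trivial for $a=1$ and has just been proved for $a=2$.
For $a\ge3$, take $q:=z_1^{a-2}\prod_{j>1}H_{\alpha_j}(z_j)\in\mathcal Q$.
Then $Hq=z_1^{a-2}H_a(z_1)\prod_{j>1}H_{\alpha_j}(z_j)^2$.
On $B_R$, this is at least $-CR^{2p-2a}$, and its maximum is at least $cR^{2p-2}$.
So again $\nu\ge a-1$.

It remains to prove $\nu\le s$ in two cases: $P$ real reduced with $s=0$, and $P=z^\alpha$ with $s=a-1$.
Suppose that $\nu>s$.
Rescale $B_R$ to $B_1$ with $h:=1/R$, and note that $h^pH(y/h)\to P(y)$ uniformly on $B_1$.
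Since $\mathcal Q$ is invariant under dilations, along a sequence $h\to0$ there are $q_h\in\mathcal Q$ with $\|q_h\|=1$, $q_h\to q$, and
\begin{equation}\label{eq_contra}
h^pH(y/h)\,q_h(y)\ge-o(h^{2s})\quad\text{uniformly on }B_1.
\end{equation}
In particular, $Pq\ge0$ on $B_1$.
We show that $P$ divides $q$, which is impossible because $q\ne0$ and $\deg q<p$.

Let $P$ be real reduced, and write $P=f\widetilde P$ with $f$ irreducible.
Choose $k$ with $\partial_kf\ne0$.
At a zero of $f$ in the open unit ball where $\widetilde P\,\partial_kf\ne0$, the polynomial $P$ changes sign, so $q$ vanishes there.
Hence $q\widetilde P\,\partial_kf$ vanishes at all zeros of $f$ in that ball.
The zero set of $f$ is a cone, so the same is true at all its real zeros.
By (A1), $f$ divides $q\widetilde P\,\partial_kf$, and therefore $f$ divides $q$.
This holds for each of the distinct factors of $P$, so $P$ divides $q$.

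Let $P=z^\alpha$, and fix $i$ with $b:=\alpha_i\ge1$.
Fix the other coordinates $y'$, all nonzero, with $|y'|<1/2$.
The polynomials in one variable
\[
f_h(t):=q_h(t,y')\prod_{j\ne i}h^{\alpha_j}H_{\alpha_j}(y_j/h)
\]
converge to $f(t):=q(t,y')\prod_{j\ne i}y_j^{\alpha_j}$.
Suppose that $f$ vanishes at $0$ to an exact order $k<b$.
Since $t^bf(t)\ge0$ near $0$, the number $b-k$ is even, so $k\le b-2$.
The polynomial $t\mapsto f_h(ht)$ then has norm $M_h\ge ch^{b-2}$, while its coefficients of degree at least $b-1$ are $\mathcal O(h^{b-1})$.
Along a subsequence, $f_h(ht)/M_h$ converges to a nonzero polynomial $\psi$ of degree at most $b-2$.
By \eqref{eq_contra} and $s\ge b-1$, we have $H_b(t)f_h(ht)\ge-o(h^{b-2})$ for each $t$.
Hence $H_b\psi\ge0$ on $\R$, contradicting the orthogonality of $H_b$ to $\psi$.
So $t^b$ divides $f$.
As $y'$ ranges over an open set, $y_i^{\alpha_i}$ divides $q$ for each $i$.
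This proves (a).

\subsubsection*{(ii) Lower bounds}

The lower bound in (b) is trivial for $\nu=0$, so let $\nu>0$ and let $R$ be large.
Choose $q\in\mathcal Q$ with $\max_{B_R}Hq=1$ and $\min_{B_R}Hq=-1/\Psi(R)$.
Equivalence of norms on polynomials of degree at most $D$ gives constants $c_1,C$, independent of $R$, such that
\[
\|q\|\le C,\qquad \max_{B_{R/4}}|Hq|\ge4c_1,\qquad \max_{B_R}|\nabla(Hq)|\le C/R.
\]
Since $1/\Psi(R)<4c_1$ for large $R$, it follows that $Hq\ge2c_1$ on a ball $E\subset B_{R/2}$ of radius $cR$.
In particular, $\gamma(E)\ge2e^{-R^2/8}$.

Consider any group and any $n\le c_1\Psi(R)$.
By \eqref{eq_marg} and \eqref{eq_nu},
\[
\Prob\bigl(N\le n\text{ and some }\xi_j\notin B_R\bigr)\le n\,\gamma(B_R^c)\le e^{-R^2/8}.
\]
If $\xi_1\in E$, $N\le n$, and all points lie in $B_R$, then $\sum_jHq(\xi_j)\ge2c_1-n/\Psi(R)\ge c_1$.
Therefore
\begin{equation}\label{eq_lb}
\Prob(N>n)+\Prob\Bigl(\sum_{j=1}^NHq(\xi_j)\ge c_1\Bigr)\ge e^{-R^2/8}.
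\end{equation}
Take $R^2=8L$ and a deterministic $N=n\le c_1\Psi(R)$.
Then \eqref{eq_lb} gives $\E|S|^2\ge c\sigma L^{-2\nu}$, whereas \eqref{eq_nec} gives $\E|S|^2\le mV\sigma^2$.
These are incompatible for small $\sigma$, which proves the lower bound in (b).
For the converse in (d), letting $\sigma\to0$ with $u(x+z)=z^\beta$ shows that $S=0$ almost surely.
Now apply \eqref{eq_lb} with $R^2=Cn^{1/\nu}$ and $C$ large.

For the lower bound in (c), assume $\kappa>0$ and let $q,\theta$ attain the maximum in \eqref{eq_kappa}.
Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1)$ with $(1-\delta)^{p-1}>1-\varepsilon/2$.
Suppose that $N\le(1-\varepsilon)\kappa(8L)^{p-1}$, and put $R^2:=8(1-\delta)L$.
On the unit ball about $R\theta$,
\[
Hq=(\kappa+o(1))R^{2p-2}\ge(1+\varepsilon/2)N
\]
for small $\sigma$.
Since $Hq\ge-1$ everywhere, $N^{-1}\sum_jHq(\xi_j)\ge\varepsilon/2$ whenever $\xi_1$ lies in this ball.
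That event has probability at least $ce^{-(R+1)^2/2}=\sigma^{4-4\delta+o(1)}$.
But $\deg q\le p-2$, so \eqref{eq_nec} bounds the second moment of this average by $C\sigma^4$.
This contradiction shows that $\liminf N_*(\sigma)/(8L)^{p-1}\ge\kappa$.

If $P$ is elliptic, then either $p$ is even or $d=1$.
Take $q=\pm|z|^{p-2}$ in the first case and $q=\pm z^{p-2}$ in the second, with the sign that makes $Pq$ positive off the origin.
Then $Hq$ is bounded below, so a positive multiple of $q$ lies in $\mathcal T$, and $\kappa>0$.
The equality $\nu=p-1$ will follow from the upper bound in (b).

\subsubsection*{(iii) Random tuples with a prescribed sum}

\begin{lemma}\label{lem_cond}
For $\Lambda\ge1$ and $\varepsilon\in(0,1]$ there is $n_0=n_0(d,D,\Lambda,\varepsilon)$ with the following property.
Let $G:\R^d\to\R^k$ be a polynomial map of degree at most $D$ with $G(0)=0$ and $\Lambda^{-1}|t|\le\|t\cdot G\|\le\Lambda|t|$ for all $t\in\R^k$.
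Let $f$ be a $C^1$ probability density on $B_\rho$, $1\le\rho\le\Lambda$, with $f\ge\Lambda^{-1}$ and $|f|+|\nabla f|\le\Lambda$ there.
Then for $n\ge n_0$ and $|w|\le\Lambda$ there are random points $Y_1,\dots,Y_n$, each with a density between $(1-\varepsilon)f$ and $(1+\varepsilon)f$, such that
\[
\sum_{j=1}^nG(Y_j)=n\int Gf\,dy+w\quad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
The dimension $k$ is bounded in terms of $d$ and $D$, and all estimates below are uniform in $G$, $f$, and $\rho$.
Let $v:=\int Gf\,dy$, and let $\Sigma$ and $\chi$ be the covariance and characteristic function of $G(Y)-v$ for $Y\sim f$.
We have $|G(Y)-v|\le C$ and $cI\le\Sigma\le CI$.
Hence $|\chi(t)|\le e^{-c|t|^2}$ for $|t|\le\delta$, with a fixed $\delta>0$.
By (A3), $|\chi(t)|\le C|t|^{-1/D}$.
Also,
\[
|\chi(t)|\le1-\Lambda^{-1}\Bigl(|B_1|-\Bigl|\int_{B_1}e^{\mathrm it\cdot G}dy\Bigr|\Bigr),
\]
and $t\cdot G$ stays in a compact set of nonconstant polynomials when $|t|$ stays in a compact subset of $(0,\infty)$.
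Together, these two bounds give $|\chi(t)|\le1-c$ for all $|t|\ge\delta$.
Since $|\chi|^{kD+1}$ has a bounded integral, $\int_{|t|\ge\delta}|\chi|^n\,dt$ is exponentially small in $n$.

By Fourier inversion, for large $n$ the sum of $n$ independent copies of $G(Y)-v$ has a continuous density $\psi_n$, and
\[
n^{k/2}\psi_n(w')=(2\pi)^{-k}\int e^{-\mathrm is\cdot w'/\sqrt n}\chi(s/\sqrt n)^n\,ds\longrightarrow(2\pi)^{-k/2}(\det\Sigma)^{-1/2},
\]
uniformly for bounded $w'$.
Condition independent points $Y_1,\dots,Y_n\sim f$ on the event that $\sum_jG(Y_j)-nv$ lies within $\eta\le1$ of $w$.
Each $Y_j$ then has density
\[
f(y)\,\frac{\int_{|w'-w|<\eta}\psi_{n-1}(w'-G(y)+v)\,dw'}{\int_{|w'-w|<\eta}\psi_n(w')\,dw'}.
\]
For $n\ge n_0$, the quotient lies in $[1-\varepsilon,1+\varepsilon]$ for all $\eta$.
A weak limit point of these laws as $\eta\to0$ has the required properties.
\end{proof}

Let $F'$ be the subvector of $F$ with $|\beta|\le p-2$.
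Every nonzero $t\cdot F$ takes both signs.
So the origin is an interior point of $\conv F(\R^d)$, and likewise of $\conv F'(\R^d)$.

\begin{lemma}\label{lem_int}
Let $G$ be $F$ or $F'$, and let $\mathcal C$ be a compact subset of the interior of $\conv G(\R^d)$.
There are $\rho,C,n_0$ such that, for $n\ge n_0$ and $v\in\mathcal C$, some random points $Y_1,\dots,Y_n\in B_\rho$ with densities at most $C$ satisfy $\sum_jG(Y_j)=nv$ almost surely.
\end{lemma}

\begin{proof}
The set $\mathcal C$ lies in the convex hull of finitely many interior points $v_i$.
These are interior to $\conv G(B_\rho)$ for large $\rho$.
The means $\int Gf\,dy$ of smooth positive densities $f$ on $B_\rho$ form a convex dense subset of $\conv G(B_\rho)$, which therefore contains the interior.
Write $v_i=\int Gf_i\,dy$, and apply Lemma~\ref{lem_cond} to the convex combinations of the $f_i$.
\end{proof}

\subsubsection*{(iv) Balancing one distant point}

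For a finite measure $\pi$ on $(\R^d)^N$, let $\bar\pi$ be the average of its $N$ marginals.
Let $|z|>A\ge1$.
We call $\pi$ an \emph{$A$-cluster of size $N$ at $z$} if
\begin{equation}\label{eq_cluster}
\bar\pi=\tfrac12(\delta_z+\delta_{-z})+\mu,\qquad\int F\,d\bar\pi=0,
\end{equation}
where $\mu$ is even and has a Lebesgue density between $0$ and $A|z|^A\mathbf 1_{B_{|z|/2}}$.
The cluster has \emph{degree $l$} if $S_\beta=0$ holds $\pi$-almost everywhere for all $1\le|\beta|\le l$.
It is \emph{exact} if it has degree $p-1$.

We use two operations.
To \emph{symmetrize} $\pi$ is to average it with its image under $\Xi\mapsto-\Xi$.
This preserves each of the conditions $S_\beta=0$ and $\int F_\beta\,d\bar\pi=0$.

The second operation is \emph{concatenation}.
A \emph{block} at $z$ is a random tuple $(z,Y_2,\dots,Y_n)$.
Suppose that we have blocks of all sizes $n\in[n_1,2n_1)$ in which the $Y_j$ have densities at most $b$.
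Every $N\ge n_1$ is a sum of some number $k$ of these sizes.
Join $k$ such blocks and multiply the law of the resulting $N$-tuple by $N/k$.
This gives a measure with $\bar\pi=\delta_z+\mu$, where $\mu$ has density at most $2n_1b$, whatever the value of $N$.

\begin{lemma}\label{lem_cluster}
There is $A\ge1$ such that every $z$ with $|z|>A$ has an exact $A$-cluster of each size $N\ge A|z|^{2\nu}$, and an $A$-cluster of degree $0$ of each size $N\ge1$.
\end{lemma}

\begin{proof}
Put $r:=|z|/2$ and $\zeta:=z/r$.
Apply an invertible linear map to $y\mapsto F(ry)$ to obtain a map $G$ whose components have orthonormal coefficient vectors.
Then $|G|$ and its Lipschitz constant on $B_2$ are at most a constant $C_0$ independent of $r$.
For a unit vector $t$, we have $\max_{B_1}|t\cdot G|\ge c$, and hence $\max_{B_1}t\cdot G\ge c/\Psi(r)$ by \eqref{eq_Psi}.
Thus $\conv G(B_1)$ contains the ball of radius $c/\Psi(r)$ about the origin.

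Let $f$ be the uniform density on $B_1$ and $v:=\int Gf\,dy$.
Take $n_0$ from Lemma~\ref{lem_cond}, with $\varepsilon=1$ and a fixed $\Lambda\ge(m+3)C_0$ that is large enough for $f$.
It does not depend on $r$.
Put $n_1:=1+n_0+\lceil C_1\Psi(r)\rceil$, and for $n\in[n_1,2n_1)$ put $n':=n-1-n_0$.
If $C_1$ is a large constant, then $-(G(\zeta)+n_0v)/n'$ lies in $\conv G(B_1)$.
By Carath\'eodory's theorem, it is a convex combination of $m+1$ points of $G(B_1)$.
Round the coefficients to multiples of $1/n'$, keeping their sum equal to one.
This gives $y_1,\dots,y_{n'}\in B_1$ with
\[
\Bigl|G(\zeta)+n_0v+\sum_{j=1}^{n'}G(y_j)\Bigr|\le(m+1)C_0.
\]
Replace $y_j$ by $Y_j:=(1-1/n')y_j+U_j/n'$, where $U_j$ is uniform on $B_1$.
The sum changes by at most $2C_0$, so $w:=-G(\zeta)-n_0v-\sum_jG(Y_j)$ satisfies $|w|\le\Lambda$.
Given $w$, Lemma~\ref{lem_cond} supplies $n_0$ further points whose $G$-sum is $n_0v+w$.

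Multiplying all points by $r$, we obtain a block of size $n$ at $z$ with $F$-sum zero.
Its other points lie in $B_{|z|/2}$ and have densities at most $Cn^d$.
Since $n_1\le C|z|^{2\nu}$, concatenation and symmetrization give the exact clusters.
For degree $0$, take $\bar\pi$ from an exact cluster and place it on the diagonal of $(\R^d)^N$.
\end{proof}

\subsubsection*{(v) Restoring the Gaussian marginal}

The next lemma mixes clusters so that the marginal is exactly Gaussian.
The mixing weights solve a linear equation, and the main point is that they are nonnegative.

\begin{lemma}\label{lem_glue}
For each $A\ge1$ there are $\rho\ge A$ and $N_0$ with the following property.
Let $N\ge N_0$, and let $(\pi_z)_{|z|>\rho}$ be a Borel family of $A$-clusters at $z$, of arbitrary sizes.
Then there are a Borel function $0\le g\le2$ and a finite measure $\pi_{\mathrm{in}}$ on $N$-tuples with $S=0$ such that
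\begin{equation}\label{eq_glue}
\pi_{\mathrm{in}}+\int_{|z|>\rho}g(z)\,\pi_z\,\gamma(dz)
\end{equation}
is, after a uniform random permutation of the entries, the law of an antithetic group.
\end{lemma}

\begin{proof}
Put $B:=B_\rho$, $M:=\rho^{2D+1}$, and $\eta:=e^{-\rho^2/4}$.
We take $\rho$ large, depending only on $P$, $d$, and $A$.
Let $\widetilde F:=(1,F)$.
For $(s,v)\in\R\times\R^m$, let $\ell_{s,v}$ be the unique function of the form $\mathbf 1_B\,(t\cdot\widetilde F)$ with $\int\widetilde F\,\ell_{s,v}\,d\gamma=(s,v)$.
The Gram matrix of $\widetilde F$ on $B$ has an invertible limit as $\rho\to\infty$, so
\begin{equation}\label{eq_ell}
\|\ell_{s,v}\|_\infty\le C\rho^D|(s,v)|,\qquad C\rho^D\int_{B^c}|\widetilde F|\,d\gamma\le\eta.
\end{equation}
Set $a:=\ell_{1,0}$, and $K_z:=\ell_{M,-F(z)}=Ma-\ell_{0,F(z)}$ for $z\in B$.
The function $\mathbf 1_B$ equals $\ell_{s,v}$ with $(s,v)=(1,0)-\int_{B^c}\widetilde F\,d\gamma$.
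Hence \eqref{eq_ell} gives $\|a-\mathbf 1_B\|_\infty\le\eta$, and $K_z\ge M/2$ on $B$.
By uniqueness, $a$ is even and $K_z(-y)=K_{-z}(y)$.

We first define $\pi_z$ for $z\in B$.
The probability density $f:=K_z\varphi/M$ has $\int Ff\,dy=-F(z)/M$.
Let $k:=\lfloor N/(1+M)\rfloor$ and $n:=N-k$, so that $0\le n-Mk<1+M$.
Apply Lemma~\ref{lem_cond} with $w:=(n/M-k)F(z)$, which is bounded uniformly in $N$ and $z\in B$.
It gives $n$ points with $F$-sum $-kF(z)$ and densities $(1+o(1))f$, uniformly as $N\to\infty$.
Adjoin $k$ copies of $z$, multiply the law by $N/k$, and symmetrize.
The resulting measure $\pi_z$ is carried by $\{S=0\}$ and satisfies \eqref{eq_cluster} with an even $\mu$ on $B$.
Since $n/k\to M$, there is $N_0$ such that, for $N\ge N_0$, the $\gamma$-density of $\mu$ is within $\eta$ of $(K_z+K_{-z})/2$.

Let $X$ be the Banach space of even $h\in L^\infty(\gamma)$ with $\int Fh\,d\gamma=0$.
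It contains the constant $1$.
For $g\in X$, let $Tg$ be the $\gamma$-density of $\int_{\R^d}g(z)\,\bar\pi_z\,\gamma(dz)$.
The atoms in \eqref{eq_cluster} contribute $g$ to $Tg$.
The measures $\mu$ with $|z|>\rho$ contribute, at a point $y$, at most $\|g\|_\infty$ times
\[
\int_{|z|\ge\max(\rho,2|y|)}A|z|^A\frac{\varphi(z)}{\varphi(y)}\,dz\le\int_{|z|\ge\rho}A|z|^Ae^{-3|z|^2/8}\,dz\le\eta.
\]
Therefore
\begin{equation}\label{eq_T}
\Bigl\|Tg-g-\int_Bg(z)K_z\,\gamma(dz)\Bigr\|_\infty\le2\eta\|g\|_\infty.
\end{equation}
Each $\bar\pi_z$ is even and integrates $F$ to zero, so $T$ is a bounded operator from $X$ to $X$.

Define $U:X\to X$ by
\[
Uh:=h-\frac{M}{1+M}\Bigl(\int_Bh\,d\gamma\Bigr)a,
\]
so that $\|U\|\le3$.
We have $\int_BUh\,d\gamma=(1+M)^{-1}\int_Bh\,d\gamma$ and $\int_BF\,Uh\,d\gamma=-v_h$, where $v_h:=\int_{B^c}Fh\,d\gamma$.
Consequently,
\[
Uh+\int_BUh(z)\,K_z\,\gamma(dz)=h+\ell_{0,v_h}.
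\]
With \eqref{eq_ell} and \eqref{eq_T}, this gives $\|TU-I\|\le7\eta\le1/2$.
Hence $h:=(TU)^{-1}1$ exists, and $\|h-1\|_\infty\le14\eta$.
The function $g:=Uh$ satisfies $Tg=1$ and $\|g-U1\|_\infty\le42\eta$.
Now $(1+M)^{-1}-\eta\le U1\le1$, and $43\eta(1+M)\le1$ for large $\rho$.
Thus $0\le g\le2$.

Put $\pi_{\mathrm{in}}:=\int_Bg(z)\pi_z\,\gamma(dz)$.
The identity $Tg=1$ says that \eqref{eq_glue} has total mass one and that a uniformly chosen entry has law $\gamma$.
\end{proof}

An $A$-cluster at $z$ has mass at most $C|z|^C$, and all its points lie in $B_{|z|}$.
Hence, if $R\ge1$ and the clusters with $|z|\le R$ have degree $|\beta|$, the group in Lemma~\ref{lem_glue} satisfies
\begin{equation}\label{eq_tail}
\E S_\beta^2\le C\int_{|z|>R}|z|^C\,d\gamma\le CR^Ce^{-R^2/2},
\end{equation}
with constants that do not depend on the sizes of the clusters.

\subsubsection*{(vi) Upper bounds}

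Take $A$ from Lemma~\ref{lem_cluster} and $N_0$ from Lemma~\ref{lem_glue}.
If $\nu=0$, use exact clusters of one size $N\ge\max(A,N_0)$ at every $z$.
The group has $S=0$, and \eqref{eq_suf} bounds the variance by $V_0$.
If $\nu>0$, put $R^2:=4pL$ and $N:=\lceil AR^{2\nu}\rceil$.
Use clusters of size $N$ that are exact for $|z|\le R$ and of degree $0$ beyond.
By \eqref{eq_tail}, $\E|S|^2\le\sigma^{2p-o(1)}$, so the sum in \eqref{eq_suf} tends to zero.
This proves (b).

For (d), use an exact cluster of size $\lceil A|z|^{2\nu}\rceil$ at each $z$, and the size $N_0$ for $\pi_{\mathrm{in}}$.
Then $S=0$.
For integers $n\ge N_0$, the probability that the size exceeds $n$ is at most
\[
C\int_{A|z|^{2\nu}>n}|z|^C\,d\gamma\le C\exp(-cn^{1/\nu}).
\]

It remains to prove the upper bound in (c).
Fix $\varepsilon>0$ and $\delta\in(0,1]$ with $(\kappa+\varepsilon/2)(8+\delta)^{p-1}<(\kappa+\varepsilon)8^{p-1}$, and put $N:=\lceil(\kappa+\varepsilon)(8L)^{p-1}\rceil$.
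We claim that, for some $A$ independent of $\sigma$ and all small $\sigma$, each $z$ with $|z|>A$ has an $A$-cluster of size $N$ and of degree
\begin{equation}\label{eq_ranges}
\begin{cases}
p-1,&|z|^2\le5L,\\
p-2,&5L<|z|^2\le(8+\delta)L,\\
p-3,&(8+\delta)L<|z|^2\le4pL,\\
0,&|z|^2>4pL.
\end{cases}
\end{equation}
Granting this, \eqref{eq_tail} bounds $\E S_\beta^2$ by $\sigma^{5/2-o(1)}$ for $|\beta|=p-1$, by $\sigma^{4+\delta/2-o(1)}$ for $|\beta|=p-2$, and by $\sigma^{2p-o(1)}$ for the other $\beta$.
The sum in \eqref{eq_suf} then tends to zero, so $N_*(\sigma)\le N$, as required.

To prove the claim, let $\mathcal K$ be the closure of $\conv F'(\R^d)$.
Identify each $q\in\mathcal T$ with its coefficient vector $t$, so that $Hq=t\cdot F'$.
By the bipolar theorem,
\[
\mathcal K=\{v:\ t\cdot v\ge-1\text{ for all }t\in\mathcal T\}.
\]
Since $\mathcal T$ is compact, $t\cdot F'(z)\le(\kappa+\varepsilon/4)|z|^{2p-2}$ for all $t\in\mathcal T$ once $|z|$ is large.
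Put $n_1:=1+\lceil(\kappa+\varepsilon/2)|z|^{2p-2}\rceil$.
For $n\ge n_1$, the vector $-F'(z)/(n-1)$ is bounded uniformly in $z$ and $n$, and it lies in $\tau\mathcal K$, where $\tau:=(\kappa+\varepsilon/4)/(\kappa+\varepsilon/2)<1$.
It therefore stays in a fixed compact subset of the interior of $\conv F'(\R^d)$.
For large $|z|$, Lemma~\ref{lem_int} gives blocks at $z$ of all sizes $n\ge n_1$ with $F'$-sum zero.
Their other points lie in a fixed ball and have uniformly bounded densities.

\emph{First range in \eqref{eq_ranges}.}
Lemma~\ref{lem_int} gives a random tuple of a fixed odd size $n_2$ with $F$-sum zero.
Write $N=2N'$ or $N=2N'+n_2$.
Since $2\cdot5^{p-1}<8^{p-1}$ for $p\ge3$, we have $N'\ge n_1$ for small $\sigma$.
Join $k$ blocks with sizes in $[n_1,2n_1)$ into an $N'$-tuple.
Append its negative, and append the fixed tuple if $N$ is odd.
The $F'$-sum is zero.
The remaining components of $F$ are odd, so they cancel as well.
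Multiplying the law by $N/(2k)$ and symmetrizing gives an exact cluster.

\emph{Second range.}
By the choice of $\delta$, we have $n_1\le N$ for small $\sigma$.
Concatenate the blocks and symmetrize.
The components of $F$ with $|\beta|=p-1$ are odd, so $\int F\,d\bar\pi=0$.
We obtain a cluster of degree $p-2$.

\emph{Third range.}
Write $F(z)=v+v'$, where $v$ keeps the components with $|\beta|\le p-3$ and $v'$ keeps the others.
Then $|v|\le C|z|^{2p-3}=o(N)$.
Put $b:=1+|v'|$.
Apply Lemma~\ref{lem_int} to $F$ and a small ball about the origin.
It gives a block of size $N$ at $z$ whose $F$-sum is $v'$, and a random $N$-tuple whose $F$-sum is $-v'/b$.
Let $\pi_1$ and $\pi_2$ be their laws.
The symmetrization of $N(\pi_1+b\pi_2)$ satisfies \eqref{eq_cluster} and has degree $p-3$.
Its measure $\mu$ is supported in a fixed ball and has density at most $CN(1+b)\le C|z|^C$.

The fourth range is covered by Lemma~\ref{lem_cluster}.
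In all four ranges the density bounds are polynomial in $|z|$ and independent of $\sigma$, so one value of $A$ serves for all of them.
This proves the claim and Theorem~\ref{thm_main}.\hfill$\square$

\begin{remark}[Unequal weights and real step sizes]
The obstruction persists for estimators
\[
\sum_{j=1}^Nw_j\sigma_j^{-p}H(\xi_j)\bigl(u(x+\sigma_j\xi_j)-u(x)\bigr),
\]
where each $\xi_j$ has law $\gamma$, the weights $w_j>0$ are deterministic with sum one, and the steps are deterministic reals with $0<|\sigma_j|\le\sigma$.
The RSSE has this form, except that its steps are complex.
If $P$ is not real reduced, take $u(x+z)=q(z)$ with $q$ from \eqref{eq_obs}.
The estimator becomes $\sum_jb_jHq(\xi_j)$, where $b_j:=w_j\sigma_j^{-2}$, and it has mean zero.
Relabel so that $b_1=\max_jb_j\ge1/(N\sigma^2)$.
By \eqref{eq_obs} and a union bound, for some $R$ depending only on $N$ and $P$, the estimator exceeds $b_1$ with probability at least $e^{-R^2/8}$.
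For fixed $N$, its variance is therefore at least $c_N\sigma^{-4}$.
\end{remark}

\begin{remark}[Scope]
The lower bounds concern averages of Stein estimators.
They do not apply to finite-difference formulas with freely chosen signed weights.
The upper bounds are existence results in a fixed dimension: we do not track the dependence of $C$ on $d$, and we do not provide an efficient sampler.
\end{remark}

\section{Examples}\label{sec_ex}

Table~\ref{tab} applies Theorem~\ref{thm_main} to several operators, including the third- and fourth-order derivatives and the polyharmonic operators tested in~\cite{FWZZ}.
For each of them, the RSSE uses $p$ complex points.

\begin{table}[ht]
\centering
\caption{The least number of real antithetic points as $\sigma\to0$, with $L=\log(1/\sigma)$.}\label{tab}
\medskip
\begin{tabular}{lcl}
\toprule
Operator & $\nu$ & $N_*(\sigma)$\\
\midrule
$\partial_1\partial_2\partial_3$ & $0$ & bounded\\
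$\partial_1^2\partial_2^2$ & $1$ & of order $L$\\
$\partial_1^3$ & $2$ & $\sim(256/9)L^2$\\
$\partial_1^3+\partial_2^3$ & $2$ & $\sim8L^2$\\
$\partial_1^3+\partial_2^3+\partial_3^3$ & $0$ & bounded\\
$\Delta^2$ & $3$ & $\sim512L^3/b_d$, with $b_d$ from \eqref{eq_bd}\\
$\Delta^k$, $k\ge2$ & $2k-1$ & $\sim\kappa_P(8L)^{2k-1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Third-order operators}

For $p=3$, each $q\in\mathcal T$ is a linear form with $Pq\ge0$.
For $P=z_1^3$, this forces $q=tz_1$ with $t\ge0$.
The minimum of $Hq=t(z_1^4-3z_1^2)$ is $-9t/4$, so $\kappa=4/9$.

For $P=z_1^3+z_2^3$, it forces $q=t(z_1+z_2)$ with $t\ge0$.
In the orthonormal coordinates $s=(z_1+z_2)/\sqrt2$ and $w=(z_1-z_2)/\sqrt2$, we have $Hq=ts^2(s^2+3w^2-6)$, whose minimum is $-9t$.
The maximum of $s^2(s^2+3w^2)$ on the unit sphere is $9/8$, so $\kappa=1/8$.

The symbol $z_1^3+z_2^3+z_3^3$ defines a smooth projective plane curve and is therefore irreducible.
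It is odd, so it changes sign and is real reduced.

\subsection{Polyharmonic operators}

The symbol $|z|^{2k}$ is elliptic, so part (c) of the theorem applies.
For $k=2$, we have $H=(s-d-2)^2-2(d+2)$ with $s=|z|^2$.
Put
\begin{equation}\label{eq_bd}
b_d:=\max_{s\ge0}\ s\bigl(2(d+2)-(s-d-2)^2\bigr).
\end{equation}
Since $H$ is even, $q\in\mathcal T$ implies $q^\circ\in\mathcal T$.
Restricting $Hq^\circ\ge-1$ to the ray through $\theta$ gives $q^\circ(\theta)\le1/b_d$, with equality for $q=|z|^2/b_d$.
Hence $\kappa=1/b_d$.

\section{Conclusion}\label{sec_concl}

Whether a fixed number of real antithetic points can stabilize a Stein estimator is decided by the real factorization of the symbol.
For elliptic operators of order at least three it cannot, so the complex steps of~\cite{FWZZ} achieve something that no real coupling of fixed size does.
The cost of staying real is a power of $\log(1/\sigma)$ for deterministic group sizes, and it is bounded in expectation for random ones.
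A closed formula for $\nu_P$ for general reducible symbols, and groups that can be sampled efficiently in high dimensions, remain open.

\end{document}
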